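\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\title{\bf Compressed Logistic Regression Requires\\ Linearly Many Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhou, Lafferty and Wasserman showed that the relevant variables of a sparse
linear model in $p$ dimensions can be identified from roughly $\log p$ Gaussian
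combinations of the $n$ records. They expected similar guarantees for sparse
logistic regression. We show that these guarantees fail, and we determine how
many combinations are needed. The setting is the Ising model with bounded degree
and with edge weights bounded above and below. Here $O(\log p)$ uncompressed
records identify the graph, and the second moments that survive compression are
sufficient statistics. Nevertheless, for degree $36$, a suitable fixed range of
weights and every $n\ge p^3$, we prove that $\Theta(p)$ compressed records are
necessary and sufficient. The lower bound holds for every estimator, and already
for a single incoherent regression with $13$ relevant variables. It rests on two
Ising models with different graphs whose covariance matrices, after whitening,
differ by $O(p^{-1/2})$ in Frobenius norm. The same example shows that pairwise
correlations must be known to accuracy $\Theta(p^{-1/2})$ to determine the
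graph, which disproves a dimension-free separation claimed in the literature.

\medskip\noindent
{\bf Keywords:} Compressed regression, sparsistency, logistic regression, Ising
model, random projection, matrix masking, minimax lower bound.
\end{abstract}

\tableofcontents

\section{Introduction}

A database can be made smaller, and its records disguised, by releasing a few
random linear combinations of the records. If $X$ is the $n\times p$ data
matrix, the release is
\begin{equation}\label{eq:mask}
\widetilde X=\Phi X\qquad\text{or}\qquad \widetilde X=\Phi X+\gamma\Delta .
\end{equation}
Here $\Phi$ is $m\times n$ with independent $N(0,1/n)$ entries, $\Delta$ is
$m\times p$ with independent $N(0,1)$ entries, and both are kept secret.
\citet{ZLW} proved that the first form costs very little in sparse linear
regression. Under an incoherence condition, the lasso finds the $s$ relevant
variables once $m$ is somewhat larger than $s^2\log(np)$. In their closing
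discussion they predict similar guarantees for $\ell_1$-regularized logistic
regression, which \citet{WRL} had just analyzed for Ising models. We show that
this prediction fails by an exponential margin, whatever estimator is used.

The records will be independent draws from an Ising model,
\begin{equation}\label{eq:ising}
P_J(x)=\exp\Big(\sum_{i<j}J_{ij}x_ix_j-A(J)\Big),\qquad x\in\{\pm1\}^p .
\end{equation}
Each coordinate follows a logistic regression on the others, with coefficients
$2J_{ij}$. Its relevant variables are its neighbors in the graph of nonzero
weights. This setting appears very favorable to compression. Given $X$, the rows
of $\Phi X$ are Gaussian with covariance $X^TX/n$, so only second moments
survive. But second moments are the sufficient statistics of \eqref{eq:ising},
and $m$ projections estimate all of them to within $O(\sqrt{\log p/m})$, just as
$m$ records would.

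Suppose that the degree is at most $d$ and that the nonzero weights satisfy
$\alpha\le|J_{ij}|\le\lambda$, with $d,\alpha,\lambda$ fixed. Then
$\Theta(\log p)$ uncompressed records are necessary and sufficient to recover
the graph \citep{SW,WSD}. Our lower bounds apply when $d\ge36$,
$\alpha\le\alpha_0$ and $\lambda\ge\lambda_0$, for absolute constants
$\alpha_0,\lambda_0>0$. In brief, the results are as follows.

\medskip\noindent
{\bf Necessity (Theorem~\ref{thm:lower}):}
{\sl If $n\ge p^3$, every estimator of the graph from $\Phi X$ has worst-case
error probability at least $\frac12-C\sqrt{m/p}$. This holds even for
identifying the $13$ relevant variables of one incoherent regression.}

\medskip\noindent
{\bf Sufficiency (Theorem~\ref{thm:upper}):}
{\sl If $n\ge m$, there is an estimator whose error probability is at most
$Cp/m$ over the whole class.}

\medskip\noindent
For $n\ge p^3$, uniformly sparsistent estimation is therefore possible if and
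only if $m/p\to\infty$. In the linear model, with $n=p^3$ and a fixed number of
relevant variables of fixed strength, slightly more than $\log p$ projections
suffice. Our example also answers a question that does not involve projections.

\medskip\noindent
{\bf Separation of correlations (Corollary~\ref{cor:sep}):}
{\sl Over pairs of models in the class with different graphs, the least value of
$\max_{i,j}|\E_J x_ix_j-\E_{J'}x_ix_j|$ is $\Theta(p^{-1/2})$.}

\medskip\noindent
The last result treats the affine form of \eqref{eq:mask}. It allows $n\ll p$
and does not need $\Phi$ to be secret.

\medskip\noindent
{\bf Public projections (Theorem~\ref{thm:public}):}
{\sl Recovering the graph from $\Phi$ and $\Phi X+\gamma\Delta$ requires
$m\ge c\min(p,\gamma n^{1/6})$.}

\medskip
Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:lower} gives
the construction and proves the lower bound, and Section~\ref{sec:upper} proves
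the matching upper bound. Section~\ref{sec:public} treats affine masks. The
lemmas of Section~\ref{sec:lower} are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:discuss} describes the limits of the results and what remains
open.

\section{Background and Related Work}\label{sec:background}

Three lines of work bear on the problem.

\subsection{Sparse Logistic Regression}

\citet{WRL} and \citet{RWL} showed that $\ell_1$-regularized logistic regression
recovers a bounded-degree graph from $O(\log p)$ records, under incoherence and
eigenvalue conditions. \citet{BM} showed that this method, and the thresholding
of correlations, can fail when the interactions are strong. Those failures
belong to particular algorithms. The logarithmic rate holds over the whole class
\citep{BMS}, and it can be attained efficiently \citep{Bresler,VMLC,KM}. In
particular, \citet{WSD} attain it by $\ell_1$-constrained logistic regression
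followed by thresholding. The matching lower bound is Theorem~1 of \citet{SW}.

\subsection{Learning from Correlations}

The exact pairwise correlations determine an Ising model. \citet{Montanari} and
\citet{BGS} proved that passing from such moments to the parameters is
computationally hard in general. \citet{JSVLM} recently showed that moments of
order $O(d\lambda+\log(1/\alpha))$, known to an accuracy independent of $p$,
suffice to find the graph efficiently. The obstacle that we find at order two is
statistical, and unlimited computation does not remove it.

The closest earlier statement points the other way. For unknown edge weights,
\citet{SW} analyze a decoder that uses only pairwise correlations. Their
analysis rests on a separation lemma (Lemma~6 of the arXiv version). It asserts
that models with different graphs differ in some correlation by an amount that
depends only on the minimum edge weight and the maximum neighborhood weight.
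This would imply that $O(\log p)$ projections suffice. Corollary~\ref{cor:sep}
shows that no such separation holds. The logarithmic rate for uncompressed data
is not in doubt, since the papers cited above prove it by other means.

Our upper bound combines strong convexity of $A$ with an estimate of the
moments. This is a familiar route; see for instance \citet{AAKS}. The main
contribution here is the example that shows it to be sharp.

\subsection{Sketching and Privacy}

The analysis of \citet{ZLW} has been followed by sharp sketching bounds for
constrained least squares \citep{PW} and for sparse regression \citep{Mai}.
\citet{MOW} give sketches that approximate the logistic loss, with a number of
rows nearly linear in the dimension. These results concern the approximation of
a given optimization problem. Gaussian mixing of records also remains in use as
a privacy mechanism \citep{BBDS,Lev}. We know of no earlier superlogarithmic
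lower bound on the number of Gaussian projections needed to select a graph in
the class considered here.

\section{Compressed Logistic Regression Requires $\Omega(p)$ Projections}
\label{sec:lower}

We call the coordinates in \eqref{eq:ising} \emph{spins}, and we call
$\sum_{i<j}J_{ij}x_ix_j$ the \emph{Hamiltonian}. Write $E_J$ for the edge set
and $\Sigma_J=\E_J\,xx^T$. There is no external field, so $\Sigma_J$ is the
covariance matrix.

\begin{definition}[Model Class]
The class $\I_p(d,\alpha,\lambda)$ consists of the weight vectors $J$ on $p$
spins whose graph has degree at most $d$ and whose nonzero entries satisfy
$\alpha\le|J_{ij}|\le\lambda$.
\end{definition}

\begin{definition}[Incoherence]
Let node $i$ have neighborhood $S$, and let $S^c$ be the set of remaining nodes
other than $i$. The regression at $i$ is \emph{incoherent} if
\[
\|\Gamma_{S^cS}\|_\infty+\|\Gamma_{SS}-\Id\|_\infty\le\tfrac12
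\]
holds both for $\Gamma=\Sigma_J$ and for the Fisher information
$\Gamma=\E_J[\sech^2(\sum_jJ_{ij}x_j)\,xx^T]$. Here $\|\cdot\|_\infty$ is the
largest absolute row sum.
\end{definition}

The first requirement is the population form of the $S$-incoherence of
\citet{ZLW}. The second implies the incoherence condition of \citet{WRL} at node
$i$. Our main result is the following.

\begin{theorem}\label{thm:lower}
There are absolute constants $\alpha_0,\lambda_0,p_0,C>0$ with the following
property. For every $p\ge p_0$ there are $J,J'\in\I_p(36,\alpha_0,\lambda_0)$
and a node whose regression is incoherent, with $13$ relevant variables, in both
models. For all $m$ and $n$, every estimator of these variables from $\Phi X$
errs, under one of the two models, with probability at least
\[
\frac12-C\sqrt{\frac mp}-Cp\sqrt{\frac mn}.
\]
\end{theorem}

It follows from a statement about covariance matrices.

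\begin{theorem}\label{thm:pair}
For every $p\ge p_0$ there are $J,J'\in\I_p(36,\alpha_0,\lambda_0)$ such that:
\begin{enumerate}
\item Some node has different neighborhoods in the two models. Both
neighborhoods have size $13$, and both regressions are incoherent.
\item With $\bar\Sigma=(\Sigma_J+\Sigma_{J'})/2$,
\begin{equation}\label{eq:close}
\big\|\bar\Sigma^{-1/2}(\Sigma_J-\Sigma_{J'})\bar\Sigma^{-1/2}\big\|_F
\le C/\sqrt p .
\end{equation}
\end{enumerate}
\end{theorem}

In this section and in Section~\ref{sec:proofs}, the letters $c,C$ and the
constants in $O(\cdot)$ are positive and absolute. The integer $B$ is
sufficiently large, and $\e=B^{-1/2}$.

\subsection{Outline of Proof for Theorem~\ref{thm:pair}}

Consider two groups of $B$ variables, each with variance of order $B$ in the
direction of the all-ones vector $\one$. Adding $\e\,\Id$ to their
cross-covariance is noticeable in a bounded number of Gaussian samples, provided
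the other directions have bounded variance. Adding $\e\one\one^T$ goes unnoticed
until there are about $B$ samples. We arrange that the covariance changes only
in the second way, while a correlation among eight variables changes by a
constant. There are four steps.
\begin{enumerate}
\item Nine \emph{transmitters} hold random signs $u_0,\dots,u_8$. Each supplies
$B$ noisy copies of its sign, with errors that are almost pairwise independent.
\item The copies feed $B$ identical \emph{cells}, each perturbed by $\e$. The
first-order effect of a cell on its inputs cancels. The second-order effects add
up to a constant bias in the parity $u_1\cdots u_8$.
\item A \emph{probe} of $41$ spins turns this bias into a correlation between
two groups of spins. Direct edges between the groups cancel that correlation
exactly.
\item The second model reverses $u_1$. The bias changes sign, so the cancelling
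edges move. By symmetry, only two $B\times B$ blocks of the covariance change.
One parameter of the cells is tuned to make these blocks nearly multiples of
$\one\one^T$.
\end{enumerate}
Using the phase of a large low-temperature system as a single bit is familiar
from hardness reductions such as that of \citet{Sly}.

\subsection{The Construction}

\paragraph{Transmitters.} Fix $\mu=0.95$.

\begin{lemma}[Transmitter]\label{lem:trans}
There is an Ising model on $6B+1$ spins, of degree at most $8$ and with nonzero
weights between $c$ and $C$ in magnitude, with the following property. It has
distinct spins $x^1,\dots,x^B,x^*$ of degree $4$, and there is an odd function
$u$ of the configuration, with values $\pm1$, such that $\xi^b=ux^b$ and
$\xi^*=ux^*$ satisfy:
\begin{enumerate}
\item $\E\,\xi^*\ge1/2$.
\item For distinct $b,b'\le B$, the law of $(\xi^b,\xi^{b'},\xi^*)$ is within
total variation $O(B^{-2})$ of a product law whose first two coordinates have
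mean $\mu$.
\end{enumerate}
\end{lemma}

Take nine independent transmitters, indexed by $0,\dots,8$, and call their joint
law $Q_0$. From now on $u,x^b,\xi^b,x^*,\xi^*$ are vectors with one coordinate
from each transmitter. We regard them as elements of the multiplicative group
$G=\{\pm1\}^{\{0,\dots,8\}}$, so that $x^b=u\xi^b$. Reversing all the spins of a
transmitter reverses its sign and preserves its errors. Hence, under $Q_0$, the
vector $u$ is uniform and independent of $(\xi^1,\dots,\xi^B,\xi^*)$.

\paragraph{Units and symmetry.}
We write subsets of $[8]=\{1,\dots,8\}$ as strings of digits. Define the
characters
\[
\chi_1(g)=g_1g_2g_3g_4,\quad \chi_2(g)=g_5g_6g_7g_8,\quad \chi=\chi_1\chi_2,
\quad \psi_S(g)=g_0\prod_{i\in S}(g_0g_i)\quad(S\subseteq[8]).
\]
For example, $\psi_\emptyset=g_0$, $\psi_{\{i\}}=g_i$ and $\psi_{12}=g_0g_1g_2$.

A \emph{unit on} $I\subseteq[8]$ is a family of spins $v_a$ indexed by
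$a\in\{\pm1\}^I$. An element $g\in G$ acts on transmitter $i$ by multiplying all
its spins by $g_i$. It acts on a unit by the signed permutation
\[
(gv)_a=g_0\,v_{a\bar g},\qquad\text{where }\bar g=(g_0g_i)_{i\in I}.
\]
Put $a_S=\prod_{i\in S}a_i$. The forms $V_S=\frac12\sum_aa_Sv_a$, for
$S\subseteq I$, are a basis of the linear forms on the unit, and
\begin{equation}\label{eq:char}
V_S(gv)=\psi_S(g)\,V_S(v).
\end{equation}

\paragraph{Cells.}
A \emph{half-cell} with input $x\in G$ consists of four units $v_1,\dots,v_4$,
on pairs $I_1,\dots,I_4$ that partition $[8]$. For spin $a$ of unit $k$, put
\[
o_{k,a}=\frac{1+x_0v_{k,a}}2,\qquad
e_{k,a}=\sum_{i\in I_k}\frac{1-a_ix_0x_i}2,\qquad T_k=\sum_ao_{k,a}.
\]
Call the spin \emph{occupied} if $o_{k,a}=1$. The number $e_{k,a}$ counts the
mismatches between its index and the input. The Hamiltonian of the half-cell is
\begin{equation}\label{eq:half}
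H(x,v)=-K\sum_{k,a}o_{k,a}e_{k,a}-K\sum_{k<l}(T_k-T_l)^2+t\sum_kT_k ,
\end{equation}
where $K\ge1$ is a large constant and $0\le t\le t_1=\frac14\log3$. Acting by
$g$ permutes the $o_{k,a}$ and the $e_{k,a}$ in the same way, so
$H(gx,gv)=H(x,v)$. Expanding with $x_0^2=1$ shows that, up to an additive
constant, $H$ is an Ising Hamiltonian without external field. Its weights are
\begin{equation}\label{eq:weights}
\begin{aligned}
&(t-K)/2\ \text{ on }x_0v_{k,a}, &\qquad& Ka_i/4\ \text{ on }x_iv_{k,a}\ (i\in I_k),\\
&-3K/2\ \text{ within a unit}, && K/2\ \text{ between different units}.
\end{aligned}
\end{equation}

Cell $b$, for $1\le b\le B$, consists of two half-cells with the common input
$x^b$. One is on the pairs $12,34,56,78$ and the other on $13,24,57,68$. To
their Hamiltonians we add
\begin{equation}\label{eq:pert}
\e\,(V_{12}V_{34}+V_{56}V_{78})-\e\,(V_{13}V_{24}+V_{57}V_{68}).
\end{equation}
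This creates no new edges. It changes some of the weights $K/2$ by $\pm\e/4$.

\paragraph{The probe.}
The probe has nine spins $r_0,\dots,r_8$, on which $G$ acts by multiplication, a
unit $y$ on $I=1458$, and a unit $z$ on $I'=2367$. Its Hamiltonian is
\begin{equation}\label{eq:probe}
w\sum_{i=0}^8r_ix^*_i
+w\sum_ay_a\Big(r_0+\sum_{i\in I}a_ir_i\Big)
+w\sum_{a'}z_{a'}\Big(r_0+\sum_{i\in I'}a'_ir_i\Big)
+\tau\!\!\sum_{a_Ia'_{I'}=-1}\!\!y_az_{a'} ,
\end{equation}
where $w\le1/1280$ is a small positive constant and $0\le\tau\le w$. The first
three terms are invariant under $G$. The last sum has $128$ terms, and it is
invariant when $\chi(g)=1$. When $\chi(g)=-1$, it becomes the sum over the other
$128$ pairs $(a,a')$. We write $Y=\sum_aa_Iy_a$ and
$Z=\sum_{a'}a'_{I'}z_{a'}$.

\medskip
Let $P$ be the Ising model whose Hamiltonian is the sum of those of the
transmitters, the cells and the probe. It has $86B+50$ spins. By
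\eqref{eq:char}, each product in \eqref{eq:pert} transforms by $\chi_1$ or
$\chi_2$. Therefore $P$ is invariant under $\ker\chi_1\cap\ker\chi_2$.

\subsection{Moments and the Choice of Parameters}

Let $\nu$ be the law of an unperturbed half-cell when its input is $\one$. Under
$\nu$ the variables $W_k=V_{I_k}$, $k=1,\dots,4$, are exchangeable, and their
law does not depend on the choice of pairs. Put $\bar v=\E_\nu W_1$ and
\begin{align*}
\eta_1&=\Cov_\nu(W_1,W_1W_2), & \kappa_1&=\Var_\nu(W_1W_2),\\
\eta_2&=\Cov_\nu(W_1,W_3W_4), & \kappa_2&=\Cov_\nu(W_1W_2,W_3W_4).
\end{align*}
These are continuous functions of $t$. Define
\begin{equation}\label{eq:F}
F(t,\rho)=\kappa_1-2\mu^6\bar v\eta_1+\rho\mu^8(\kappa_2-2\mu^2\bar v\eta_2).
\end{equation}
We will see that $\e F$ is the coefficient of $\Id$ in the blocks of the
covariance that change.

\begin{lemma}[Cell]\label{lem:cell}
If $K$ is a large enough absolute constant, the following hold uniformly in
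$t\in[0,t_1]$.
\begin{enumerate}
\item We have $\bar v\ge1/3$, and $F(0,\rho)>0>F(t_1,\rho)$ for all
$\rho\in[0,1]$.
\item Summing over the spins of a cell with input $x$ gives a factor
proportional to $\exp(\theta\chi(x)/B)$, where $1/3\le\theta\le1$.
\item Given the input $x$,
\begin{align}
\E(V_{12}\mid x)&=\psi_{12}(x)f(x),\qquad
\E(V_{34}\mid x)=\psi_{34}(x)f(x),\label{eq:mean}\\
\E(V_{12}V_{34}\mid x)&=\chi_1(x)\,\E_\nu(W_1W_2)
+\e\big(\kappa_1+\kappa_2\chi(x)\big)+O(\e^2),\label{eq:second}
\end{align}
where $f=\bar v+\e(\eta_1\chi_1+\eta_2\chi_2)+O(\e^2)$. The same formulas hold
for the pairs $13$ and $24$, with $-\e$ in place of $\e$.
\end{enumerate}
\end{lemma}

Fix such a $K$. The next lemma describes the inputs under the full model $P$.
For a character $\omega$ of $G$, let $|\omega|$ be the number of coordinates in
the product. Put $\rho=\rho(t,\tau)=\E_P\chi(u)$.

\begin{lemma}[Inputs]\label{lem:inputs}
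The following hold under $P$, uniformly in $t,w$ and $\tau$.
\begin{enumerate}
\item The joint law of the transmitters and the probe is invariant under
$\ker\chi$.
\item For all characters $\omega,\omega'$,
\begin{align*}
\sum_{b\ne b'}\Big(\E[\omega(x^b)\omega'(x^{b'})]
-\mu^{|\omega|+|\omega'|}\,\E[\omega(u)\omega'(u)]\Big)^2&=O(1),\\
\sum_b\Big(\E\,\omega(x^b)-\mu^{|\omega|}\,\E\,\omega(u)\Big)^2&=O(1).
\end{align*}
\item We have $\rho\ge0$. If $\tau=0$, then $\E\chi(x^*)\ge c$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Tuning]\label{lem:tune}
Fix a small enough absolute constant $w$. For every large $B$ there are
$t\in[0,t_1]$ and $\tau\in[c,w]$ such that $\E_P(YZ)=0$ and $F(t,\rho)=0$.
\end{lemma}

We also need two standard facts.

\begin{lemma}\label{lem:basic}
(a) If $J\in\I_p(d,\alpha,\lambda)$, then
$\Sigma_J\succeq(d+1)^{-1}\sech^2(d\lambda)\,\Id$.

(b) For covariance matrices $\Gamma\succeq0$ and $\Sigma\succ0$,
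\[
\TV\big(N(0,\Gamma)^{\otimes m},N(0,\Sigma)^{\otimes m}\big)
\le2\sqrt m\,\|\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}\|_F .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:pair}}

Take $B=\lfloor(p-50)/86\rfloor$ and choose the parameters by
Lemma~\ref{lem:tune}. Any leftover spins are isolated in both models, and we
ignore them. Let $P_J=P$. Let $P_{J'}$ be the image of $P$ under the element
$g^\circ\in G$ whose only negative coordinate is $g^\circ_1$. Since $g^\circ$
acts by a signed permutation, $J'$ has the same degrees and weight magnitudes
as $J$, up to relabeling.

\medskip\noindent
{\bf The graphs.}
The largest degree is $4+32=36$, attained at the spins $x^b_0$. By
Lemma~\ref{lem:trans}, \eqref{eq:weights} and Lemma~\ref{lem:tune}, the
magnitudes of the nonzero weights lie in a fixed interval
$[\alpha_0,\lambda_0]$.

Each spin $y_a$ is adjacent to five of the $r_i$ and eight of the $z_{a'}$.
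Since $\chi(g^\circ)=-1$, it is adjacent in $J'$ to the other eight $z_{a'}$. In
either model, the absolute weights at a probe spin $j$ sum to at most $33w$.
Conditioning on the other spins gives $|\Sigma_{jk}|\le33w$ for all $k\ne j$.
The Fisher information at $y_a$ differs from $\Sigma$ by at most $(13w)^2$ in
each entry. All $13$ neighbors of $y_a$ are probe spins, so its regression is
incoherent when $w$ is small.

\medskip\noindent
{\bf The entries that differ.}
The square of the left side of \eqref{eq:close} is
$\operatorname{tr}[(\bar\Sigma^{-1}(\Sigma_J-\Sigma_{J'}))^2]$, which does not
depend on the basis of linear forms. As a basis we use the transmitter spins,
the $r_i$, and the forms $V_S$ of all the units. Each basis form transforms by
some $\psi_S$, and we call $S$ its \emph{label}. The labels that occur are
\[
12,\ 34,\ 13,\ 24,\ 56,\ 78,\ 57,\ 68,\quad
\text{the subsets of }1458,\quad\text{the subsets of }2367 .
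\]
Each of the first four labels belongs to exactly $B$ forms, one in each cell.

The product of forms with labels $S$ and $S'$ transforms by
$\prod_{i\in S\triangle S'}(g_0g_i)$. Since $P$ is invariant under
$\ker\chi_1\cap\ker\chi_2$, its expectation vanishes unless
\begin{equation}\label{eq:rule}
S\triangle S'\in\{\emptyset,\ 5678,\ 1234,\ [8]\}.
\end{equation}
Passing to $P_{J'}$ preserves the expectation in the first two cases and
reverses its sign in the last two.

Every label contains at most two elements of $1234$. So in the last two cases,
$S$ and $S'$ meet $1234$ in complementary pairs. This leaves
\[
\{S,S'\}=\{12,34\},\quad\{13,24\},\quad\{14,23\},\quad\{1458,2367\}.
\]
In the third case both forms belong to the probe. Their product transforms by
$\chi_1$, which is nontrivial on $\ker\chi$, so it has mean zero by
Lemma~\ref{lem:inputs}(1). In the fourth case the product is $YZ/4$, which has
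mean zero by Lemma~\ref{lem:tune}.

Thus the two covariances differ only in the $B\times B$ blocks $(12,34)$ and
$(13,24)$ and their transposes, where they have opposite signs. These blocks
vanish in $\bar\Sigma$. Moreover, $S\triangle5678$ is not a label when
$S\in\{12,34,13,24\}$. By \eqref{eq:rule}, the forms with one of these four
labels are therefore uncorrelated under $\bar\Sigma$ with all forms that have a
different label.

Let $M$ be the $(12,34)$ block of $\Sigma_J$, and let $N_{12},N_{34}$ be the
corresponding diagonal blocks. It remains to show that
\begin{equation}\label{eq:goal}
\|N_{12}^{-1/2}MN_{34}^{-1/2}\|_F=O(\e).
\end{equation}
The block $(13,24)$ is treated in the same way, with $-\e$ in place of $\e$.

\medskip\noindent
{\bf Analysis of $M$.}
Given the transmitters, the cells are independent. For $b\ne b'$,
\eqref{eq:mean} gives
\[
M_{bb'}=\E\big[(\psi_{12}f)(x^b)\,(\psi_{34}f)(x^{b'})\big].
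\]
Expand both copies of $f$ in characters. The product of the two constant terms
contributes exactly zero, by Lemma~\ref{lem:inputs}(1), because
$\psi_{12}\psi_{34}=\chi_1$. Every other term has a coefficient of size $O(\e)$
that does not depend on $b,b'$. Lemma~\ref{lem:inputs}(2) then gives
$\sum_{b\ne b'}(M_{bb'}-M_{\rm off})^2=O(\e^2)$ for a number
\[
M_{\rm off}=2\e\bar v\,(\eta_1\mu^6+\eta_2\mu^{10}\rho)+O(\e^2).
\]
The term in $\eta_1$ arises because $\psi_{12}\chi_1=\psi_{34}$ and
$|\psi_{34}|=3$. The term in $\eta_2$ arises because $|\psi_{12}\chi_2|=7$ and
$\psi_{12}\chi_2\psi_{34}=\chi$. The factor $2$ counts the two copies of $f$.

On the diagonal we use \eqref{eq:second}, whose first term again has mean
exactly zero. Lemma~\ref{lem:inputs}(2) gives
\[
\sum_b(M_{bb}-M_{\rm diag})^2=O(\e^2+B\e^4)=O(\e^2),\qquad
M_{\rm diag}=\e(\kappa_1+\kappa_2\mu^8\rho).
\]
By \eqref{eq:F} and Lemma~\ref{lem:tune},
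$M_{\rm diag}-M_{\rm off}=\e F(t,\rho)+O(\e^2)=O(\e^2)$. Using $B\e^4=\e^2$ once
more, we conclude that
\begin{equation}\label{eq:M}
\|M-M_{\rm off}\one\one^T\|_F=O(\e),\qquad M_{\rm off}=O(\e).
\end{equation}

\medskip\noindent
{\bf Analysis of $N_{12}$ and $N_{34}$.}
Let $N$ be either matrix. The same expansion shows that the off-diagonal entries
of $N$ equal a common number $\bar v^2\mu^6+O(\e)\ge c$, up to an error of
Frobenius norm $O(1)$. The diagonal entries are bounded, so
$N\succeq c\one\one^T-C\,\Id$. The forms involved have orthonormal coefficient
vectors, so also $N\succeq c\,\Id$ by Lemma~\ref{lem:basic}(a). A suitable
convex combination of these two bounds gives $N\succeq c\,\Omega$, where
$\Omega=\Id+\one\one^T$. Hence $\|N^{-1/2}\Omega^{1/2}\|_2=O(1)$, and
\eqref{eq:M} yields
\[
\|N_{12}^{-1/2}MN_{34}^{-1/2}\|_F\le C\|\Omega^{-1/2}M\Omega^{-1/2}\|_F
\le C|M_{\rm off}|\frac{B}{B+1}+O(\e)=O(\e).
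\]
This is \eqref{eq:goal}. Since $\e=O(p^{-1/2})$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $J,J'$ from Theorem~\ref{thm:pair}. Comparing each covariance with
$\bar\Sigma$ in Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:tv}
\TV\big(N(0,\Sigma_J)^{\otimes m},N(0,\Sigma_{J'})^{\otimes m}\big)
\le C\sqrt{m/p}.
\end{equation}
Let $\Sigma$ be the covariance of the true model. Given $X$, the rows of
$\Phi X$ are independent $N(0,\widehat\Sigma)$ vectors, where
$\widehat\Sigma=X^TX/n$. Also $\E\|\widehat\Sigma-\Sigma\|_F^2\le p^2/n$. By
convexity of total variation and both parts of Lemma~\ref{lem:basic}, the law of
$\Phi X$ is within $Cp\sqrt{m/n}$ of $N(0,\Sigma)^{\otimes m}$.

The laws of $\Phi X$ under $J$ and $J'$ are therefore within total variation
$C\sqrt{m/p}+Cp\sqrt{m/n}$. The correct answers under the two models differ, so
the two error probabilities sum to at least one minus this distance. \qed

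\section{$O(p)$ Projections Are Sufficient}\label{sec:upper}

In this section $d,\alpha,\lambda$ are arbitrary, and constants may depend on
them. Inner products and norms are taken over the pairs $i<j$. Put
$\widehat\Gamma=\widetilde X^T\widetilde X/m$. We substitute $\widehat\Gamma$
for the sufficient statistic in the Ising likelihood, and take
\begin{equation}\label{eq:est}
\widehat J\in\mathop{\rm arg\,max}_{J'\in\I_p(d,\alpha,\lambda)}\;
\langle J',\widehat\Gamma\rangle-A(J').
\end{equation}
The class is compact, so a maximizer exists.

\begin{theorem}\label{thm:upper}
Let $\widetilde X=\Phi X+\gamma\Delta$, with $0\le\gamma\le1$ and $m\le n$. For
every $J\in\I_p(d,\alpha,\lambda)$,
\[
\PP\big(E_{\widehat J}\ne E_J\big)\le Cp/m .
\]
\end{theorem}

\begin{lemma}\label{lem:convex}
Let $\pi_0=(1+e^{2d\lambda})^{-1}$ and $\kappa_0=\pi_0^2/(4d^2)$. If $J$ and
$J+D$ belong to $\I_p(d,\alpha,\lambda)$, then
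$A(J+D)-A(J)-\langle D,\Sigma_J\rangle\ge\kappa_0\|D\|_2^2$.
\end{lemma}

\begin{proof}
The union of the two graphs has degree at most $2d$. Greedy coloring partitions
its edges into at most $8d^2$ induced matchings. One of them carries at least a
fraction $1/(8d^2)$ of $\|D\|_2^2$.

Under $P_{J+sD}$, with $0\le s\le1$, condition on the spins outside this
matching. The matched pairs become independent, and each takes each of its four
values with probability at least $\pi_0^2$. Up to a constant, the statistic
$\sum D_{ij}x_ix_j$ becomes a sum, over the matched pairs, of $D_{ij}x_ix_j$
plus a linear function of $x_i,x_j$. Each summand has variance at least
$D_{ij}^2$ under the uniform law, and hence at least $4\pi_0^2D_{ij}^2$ under
the conditional law. Thus
$\frac{d^2}{ds^2}A(J+sD)=\Var(\sum D_{ij}x_ix_j)\ge2\kappa_0\|D\|_2^2$, and
Taylor's theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
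We may assume $m\ge p$. For $i<j$, put
$R_{ij}=\widehat\Gamma_{ij}-(\Sigma_J)_{ij}$. Given $X$, the difference
$\widehat\Gamma_{ij}-\widehat\Sigma_{ij}$ is an average of $m$ independent
centered variables with bounded fourth moments. The difference
$\widehat\Sigma_{ij}-(\Sigma_J)_{ij}$ is an average of $n\ge m$ such variables.
Therefore $\E R_{ij}^2\le C/m$ and $\E R_{ij}^4\le C/m^2$. By Markov's
inequality, outside an event of probability $Cp/m+Cp^2/m^2\le Cp/m$,
\[
\Big(\sum_{ij\in E_J}R_{ij}^2\Big)^{1/2}\le\frac{\alpha\kappa_0}4
\qquad\text{and}\qquad\max_{i<j}|R_{ij}|\le\frac{\alpha\kappa_0}2 .
\]
Let $D=\widehat J-J$. Outside $E_J$, each nonzero entry of $D$ has magnitude at
least $\alpha$, so $|D_{ij}|\le D_{ij}^2/\alpha$ there. By \eqref{eq:est} and
Lemma~\ref{lem:convex},
\[
\kappa_0\|D\|_2^2\le\langle D,R\rangle
\le\frac{\alpha\kappa_0}4\|D\|_2+\frac{\kappa_0}2\|D\|_2^2 .
\]
Hence $\|D\|_2\le\alpha/2$, and the two edge sets agree.
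\end{proof}

\begin{corollary}\label{cor:sep}
Let $d\ge36$, $\alpha\le\alpha_0$, $\lambda\ge\lambda_0$ and $p\ge p_0$. Then
\[
\frac{c}{\sqrt p}\;\le\;
\min_{\substack{J,J'\in\I_p(d,\alpha,\lambda)\\E_J\ne E_{J'}}}\;
\max_{i,j}\big|(\Sigma_J-\Sigma_{J'})_{ij}\big|\;\le\;\frac C{\sqrt p}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:close}, because the columns of
$\bar\Sigma^{1/2}$ are unit vectors. For the lower bound, $D=J'-J$ has at most
$dp$ nonzero entries and $\|D\|_2\ge\alpha$. Applying Lemma~\ref{lem:convex} in
both directions and adding gives
\[
2\kappa_0\|D\|_2^2\le\langle D,\Sigma_{J'}-\Sigma_J\rangle
\le\sqrt{dp}\,\|D\|_2\max_{i,j}|(\Sigma_J-\Sigma_{J'})_{ij}|.\qedhere
\]
\end{proof}

\section{Affine Masks with a Public Projection}\label{sec:public}

Theorem~\ref{thm:lower} needs $\Phi$ to be secret. If $\Phi$ is known and there
is no noise, one exact real number almost surely determines a whole column of
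signs. Additive noise removes this effect. The lower bound then extends to any
known $\Phi$ that gives little weight to each record. Some condition of this
kind is needed, since selecting $O(\log p)$ records is itself a linear map.

\begin{theorem}\label{thm:public}
Let $\Phi$ be a known $m\times n$ matrix with columns $\Phi_1,\dots,\Phi_n$, let
$\gamma>0$, and let $q$ be an integer with $p_0\le q\le p$. There are two models
in $\I_p(36,\alpha_0,\lambda_0)$, depending only on $p$ and $q$, such that every
estimator of the graph from $\Phi X+\gamma\Delta$ errs under one of them with
probability at least
\[
\frac12-C\sqrt{\frac mq}-\frac{Cq^{3/2}}{\gamma^3}\sum_{i=1}^n\|\Phi_i\|_2^3 .
\]
If instead $\Phi$ has independent $N(0,1/n)$ entries and is given to the
estimator, the worst-case error probability is at least $1/3$ whenever
$m\le c\min(p,\gamma n^{1/6})$. The constants are absolute.
\end{theorem}

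\begin{proof}
Use the models of Theorem~\ref{thm:pair} on $q$ spins, and make the other spins
isolated. The released columns of the isolated spins are independent of the rest
and have the same law in both models, so we discard them.

We apply Lindeberg's replacement method. For a measurable set $\mathcal A$, the
function $h(M)=\PP(M+\gamma\Delta\in\mathcal A)$ has third derivative at most
$C\|U\|_F^3/\gamma^3$ in magnitude in any direction $U$. This follows by
differentiating the Gaussian density. Write $\Phi X=\sum_i\Phi_iX_i^T$, where
$X_i$ is the $i$th record. Replace the records one at a time by independent
centered Gaussian vectors with the same covariance $\Sigma$. The first two
moments match, and both kinds of vector have $\E\|\cdot\|_2^3\le Cq^{3/2}$. By
Taylor's theorem, step $i$ changes $\E h(\Phi X)$ by at most
$Cq^{3/2}\|\Phi_i\|_2^3/\gamma^3$.

After the last step, $\Phi X$ is distributed as $(\Phi\Phi^T)^{1/2}$ times a
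matrix of $m$ independent $N(0,\Sigma)$ rows. So \eqref{eq:tv}, with $q$ in
place of $p$, bounds the distance between the two resulting laws by
$C\sqrt{m/q}$. This proves the first claim, in fact for the average of the two
error probabilities.

For Gaussian $\Phi$, average this bound over $\Phi$, using
$\E\sum_i\|\Phi_i\|_2^3\le Cm^{3/2}/\sqrt n$. Take $q$ to be a large constant
multiple of $m$. The last term is then at most $Cm^3/(\gamma^3\sqrt n)$, and the
second claim follows.
\end{proof}

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:trans}}

We begin with a ferromagnet on an expander. Its analysis is standard: we use the
Peierls argument for a polymer model, as in \citet{JKP}, and an exchange of
clusters between two copies, as in \citet{vdB}. We then read the ferromagnet
through gates that remove the correlations between neighboring errors.

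\medskip\noindent
{\bf The ferromagnet.}
Let $N=4B+1$. There is an absolute $h>0$ such that, for all large $N$, some
$4$-regular graph on $N$ vertices has edge boundary $|\partial U|\ge h|U|$
whenever $|U|\le N/2$ \citep{Bollobas}. Put spins $s_i$ on its vertices and a
large constant weight $\beta$ on each edge. Let $u$ be the sign of $\sum_is_i$.

Put $\sigma=us$ and $U=\{i:\sigma_i=-1\}$. The law of $U$ is proportional to
$e^{-2\beta|\partial U|}$ on sets of size less than $N/2$. Let $\PP^+$ be the
law with the same weights on all sets whose connected components each have size
less than $N/2$. Put $\delta=32e^{-2\beta h}$, and take $\beta$ so large that
$\delta\le4^{-12}$. We claim that, for every vertex set $S$,
\begin{equation}\label{eq:peierls}
\PP^+(S\subseteq U)\le\delta^{|S|}.
\end{equation}
Assume that $S$ is nonempty and contained in $U$, and let $W$ be the union of
the components of $U$ that meet $S$. There are at most $16^k$ possibilities for
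$W$ of size $k$, since a search from $S$ determines $W$ from four bits per
vertex. For a fixed $W$, deleting it from $U$ is injective and multiplies the
weight by $e^{2\beta|\partial W|}\ge e^{2\beta hk}$. So the probability is at
most $\sum_{k\ge|S|}(\delta/2)^k\le\delta^{|S|}$.

In particular, $\mu_i=\E^+\sigma_i\ge1-2\delta$. The true law of $U$ is $\PP^+$
conditioned on $|U|<N/2$. By \eqref{eq:peierls}, the two laws are within total
variation $2^N\delta^{N/2}$. We may therefore compute under $\PP^+$.

\medskip\noindent
{\bf Decay of correlations.}
Let $\ell=\lceil\frac15\log_4N\rceil$, and call two vertices \emph{near} if
their distance is at most $\ell$. Each vertex is near $O(N^{1/5})$ others. If
$|g|\le1$ and $g$ depends only on spins that are not near $i$, then
\begin{equation}\label{eq:decay}
|\Cov^+(\sigma_i,g(\sigma))|\le2N^{-2}.
\end{equation}
To see this, take independent copies $U,U'$ and write the covariance as
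$\frac12\E(\sigma_i-\sigma_i')(g(\sigma)-g(\sigma'))$. Let $W$ be the component
of $U\cup U'$ that contains $i$, or the empty set if there is none. Exchange
$U\cap W$ and $U'\cap W$. This moves whole components between the copies, and it
preserves both $U\cup U'$ and $|\partial U|+|\partial U'|$. It is therefore a
measure-preserving involution, and it reverses the sign of $\sigma_i-\sigma_i'$.

If every vertex of $W$ is near $i$, the exchange preserves $g(\sigma)$ and
$g(\sigma')$, so this event contributes zero. Otherwise $U\cup U'$ contains a
self-avoiding path of $\ell$ edges from $i$. By \eqref{eq:peierls}, this has
probability at most $4^\ell(2\delta)^{\ell+1}\le N^{-2}$, which proves
\eqref{eq:decay}.

\medskip\noindent
{\bf Choice of vertices.}
Fix a vertex $*$ and put $x^*=s_*$. This gives part 1 of the lemma. We choose
disjoint triples of vertices $S_1,\dots,S_B$ with two properties:
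\begin{enumerate}
\item[(i)] No vertex of a triple is near $*$ or near another vertex of the same
triple.
\item[(ii)] If $b'<b$, at most one vertex of $S_b$ is near a vertex of $S_{b'}$.
\end{enumerate}
The vertices can be chosen greedily. When adding a vertex to $S_b$, we exclude
the fewer than $3B$ vertices already used, and those near $*$ or near an earlier
vertex of $S_b$. We also exclude the vertices near any previous triple that is
itself near an earlier vertex of $S_b$. In all, at most $3B+O(N^{2/5})<N$
vertices are excluded.

\medskip\noindent
{\bf The gates.}
For $S_b=\{i,j,k\}$, define the odd function
\[
\phi_b(s)=\frac\mu2\Big(\frac{s_i}{\mu_i}+\frac{s_j}{\mu_j}+\frac{s_k}{\mu_k}
-\frac{s_is_js_k}{\mu_i\mu_j\mu_k}\Big).
\]
When $\mu_i=\mu_j=\mu_k=1$, this is $\mu$ times the majority function. Hence
$|\phi_b|<1$ for small $\delta$. Given $s$, let the $x^b$ be independent signs
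with means $\phi_b(s)$. Then the $\xi^b$ are conditionally independent with
means $\phi_b(\sigma)$.

If any two arguments of $\phi_b(\sigma)$ are replaced by their means, its value
is $\mu$, whatever the third argument is. Let $b'<b$. By (i) and (ii), two
vertices of $S_b$ are not near any other vertex of $S_b\cup S_{b'}\cup\{*\}$. By
\eqref{eq:decay}, making their spins independent of each other and of the
remaining five changes the joint law by $O(N^{-2})$. After this change, $\xi^b$
has mean $\mu$ and is independent of $(\xi^{b'},\xi^*)$. The same argument
applied to $S_{b'}\cup\{*\}$ shows that, up to $O(N^{-2})$, the sign $\xi^{b'}$
has mean $\mu$ and is independent of $\xi^*$. This gives part 2.

\medskip\noindent
{\bf The gates form an Ising model.}
Gate $b$ multiplies the probability of a configuration by
$(1+x^b\phi_b(s))/2$. The logarithm of this factor is an even function of four
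spins. It is therefore the sum of a constant, six pair terms, and a multiple of
$x^bs_is_js_k$.

Suppose first that $\mu_i=\mu_j=\mu_k=1$, and put $a=\frac12\tanh^{-1}\mu$. The
pair coefficients are then $a$ for the pairs containing $x^b$ and zero for the
others, and the four-spin coefficient is $-a$. Join an auxiliary spin to all
four spins with weight $\zeta>0$. Summing it out adds $L_2$ to each pair
coefficient and $L_4$ to the four-spin coefficient, where
\[
L_2=\tfrac18\log\cosh4\zeta,\qquad
L_4=\tfrac18\log\cosh4\zeta-\tfrac12\log\cosh2\zeta .
\]
The function $L_4$ decreases strictly from $0$ to $-\infty$, so we can choose
$\zeta$ with $L_4=-a$. The direct weights then needed between the four spins are
\[
-L_2<0\qquad\text{and}\qquad
a-L_2=-\tfrac14\log\frac{\cosh4\zeta}{\cosh^22\zeta}<0 .
\]
For general $(\mu_i,\mu_j,\mu_k)$ near $(1,1,1)$, the same procedure gives ten
weights that depend continuously on these means. For a small enough absolute
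$\delta$, all of them lie between $c$ and $C$ in magnitude. By (i), no new edge
coincides with an edge of the expander. The model has $N+2B=6B+1$ spins and the
stated degrees. \qed

\subsection{Proof of Lemma~\ref{lem:cell}}

With input $\one$, the two penalties in \eqref{eq:half} both vanish in exactly
two configurations. In the first, no spin is occupied. In the second, the spin
with index $(1,1)$ is occupied in every unit, and no other spin is. Since
$W_k=\sum_aa_{I_k}o_{k,a}$, all the $W_k$ equal $0$ in the first configuration
and $1$ in the second.

As $K\to\infty$, the $W_k$ therefore converge in law to a common Bernoulli
variable with mean $\pi=e^{4t}/(1+e^{4t})\in[\frac12,\frac34]$, uniformly in
$t$. Thus $\bar v\to\pi$, each of $\eta_1,\eta_2,\kappa_1,\kappa_2$ tends to
$\pi(1-\pi)\in[\frac3{16},\frac14]$, and
\[
F(t,\rho)\to\pi(1-\pi)\big[1-2\pi\mu^6+\rho\mu^8(1-2\pi\mu^2)\big].
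\]
Let $\rho\in[0,1]$. At $t=0$ the bracket is at least $1-\mu^6>0$. At $t=t_1$ it
is at most $1-\frac32\mu^6<-0.1$. This proves part 1. We also take $K$ large
enough that $0.18\le\kappa_2\le0.3$.

Now fix the input $x$ and substitute $v=x\tilde v$, using the group action.
Invariance gives $H(x,v)=H(\one,\tilde v)$. By \eqref{eq:char}, the two halves
of $\tilde v$ are independent, and their laws are $\nu$ tilted by
\begin{equation}\label{eq:tilt}
\exp\big(\pm\e\,[\chi_1(x)W_1W_2+\chi_2(x)W_3W_4]\big).
\end{equation}
Let $\Lambda(s,s')=\log\E_\nu\exp(sW_1W_2+s'W_3W_4)$. Up to a constant, the
logarithm of the factor in part 2 is
\[
\Lambda(\e\chi_1,\e\chi_2)+\Lambda(-\e\chi_1,-\e\chi_2)
=2\e^2(\kappa_1+\kappa_2\chi)+O(\e^4).
\]
The left side is unchanged when $\chi_1$ and $\chi_2$ both change sign, so it is
exactly a function of $\chi$. This gives part 2, with
$\theta=2\kappa_2+O(\e^2)$.

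For part 3, we have $V_{12}(v)=\psi_{12}(x)W_1$ and
$V_{34}(v)=\psi_{34}(x)W_2$, where $W_k$ is evaluated at $\tilde v$. Under
\eqref{eq:tilt}, $W_1$ and $W_2$ have the same mean $f(x)$. Tilting by
$e^{\e T}$, for bounded $T$, changes the mean of a bounded variable by $\e$
times its covariance with $T$, up to $O(\e^2)$. Applying this to $W_1$ and to
$W_1W_2$ gives \eqref{eq:mean} and \eqref{eq:second}. The other half-cell
differs only in the sign in \eqref{eq:tilt}. \qed

\subsection{Proof of Lemma~\ref{lem:inputs}}

By Lemma~\ref{lem:cell}(2), summing out the cells leaves a factor that is
invariant under $\ker\chi$. The Hamiltonians of the transmitters and the probe
are invariant as well. This proves part 1.

Summing out the probe gives a function of $x^*$ that is invariant under
$\ker\chi$, and hence proportional to $\exp(\theta_*\chi(x^*))$ for some
$\theta_*$. When $\tau=0$ this function is invariant under all of $G$, so it is
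constant. The last term of \eqref{eq:probe} is at most $128\tau$ in magnitude,
so $|\theta_*|\le128w\le0.1$. Under $P$, the transmitters thus have the density
\[
L=\frac1{\mathcal Z}\exp\Big(\chi(u)\Big[\frac\theta B\sum_b\chi(\xi^b)
+\theta_*\chi(\xi^*)\Big]\Big)
\]
with respect to $Q_0$, where $c\le\mathcal Z\le C$. Write $L=L_0+R$, with
\[
L_0=\frac1{\mathcal Z}\exp\big(\chi(u)[\theta\mu^8+\theta_*\chi(\xi^*)]\big).
\]

Let $\E_0$ denote expectation under $Q_0$. For a character $\omega$, put
$\zeta^\omega_b=\omega(\xi^b)-\mu^{|\omega|}$. Apply Lemma~\ref{lem:trans} to
the nine independent transmitters. It shows that the matrix
$(\E_0\zeta^\omega_b\zeta^\omega_{b'})_{b,b'}$ has bounded diagonal and
off-diagonal entries $O(B^{-2})$. Its operator norm is therefore $O(1)$. This
has two consequences. First, $B^{-1}\sum_b\zeta^\chi_b$ has mean square
$O(1/B)$, so that $\E_0R^2=O(1/B)$. Second, by duality and the Cauchy--Schwarz
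inequality, every random variable $T$ satisfies
\begin{equation}\label{eq:bessel}
\sum_b\big(\E_0[\zeta^\omega_bT]\big)^2\le C\,\E_0T^2 .
\end{equation}

For $b\ne b'$, the difference in the first sum of part 2 is
\[
\E_0\Big[\omega(u)\omega'(u)\big(\mu^{|\omega'|}\zeta^\omega_b
+\omega(\xi^b)\zeta^{\omega'}_{b'}\big)(L_0+R)\Big].
\]
Since $L_0$ is a bounded function of $(u,\xi^*)$, its contribution is
$O(B^{-2})$ by Lemma~\ref{lem:trans}. For the term containing
$\zeta^{\omega'}_{b'}R$, fix $b$ and apply \eqref{eq:bessel} to $\omega'$ with
$T=\omega(u)\omega'(u)\omega(\xi^b)R$. The squares sum over $b'$ to $O(1/B)$,
and hence over all pairs to $O(1)$. The term containing $\zeta^\omega_bR$ is
handled in the same way, with $b'$ fixed. In the second sum of part 2, the
difference is $\E_0[\omega(u)\zeta^\omega_b(L_0+R)]$, and the same bounds apply.

Finally, $u$ is uniform and independent of $\xi^*$ under $Q_0$, so
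\[
\rho=\mathcal Z^{-1}\E_0\sinh\big(\theta\mu^8+\theta_*\chi(\xi^*)\big)+O(\e).
\]
This is positive for large $B$, because $\theta\mu^8\ge0.22$ and
$|\theta_*|\le0.1$. If $\tau=0$, then $\theta_*=0$ and
\[
\E\chi(x^*)=\mathcal Z^{-1}\sinh(\theta\mu^8)\,\E_0\chi(\xi^*)+O(\e)\ge c,
\]
because $\E_0\chi(\xi^*)\ge2^{-8}$. \qed

\subsection{Proof of Lemma~\ref{lem:tune}}

Suppose first that $\tau=0$. Summing out $y$ and $z$ gives a $G$-invariant
function of $r$, which is constant. So, given the transmitters, the $r_i$ are
independent with means $x^*_i\tanh w$. Given $r$, the spins of $y$ and $z$ are
independent, and $\E(Y\mid r)=\hat y\,\psi_{1458}(r)$ and
$\E(Z\mid r)=\hat y\,\psi_{2367}(r)$, where
\begin{align*}
\hat y&=\sum_{a\in\{\pm1\}^4}a_1a_2a_3a_4\tanh\big(w(1+a_1+a_2+a_3+a_4)\big)\\
&=\tanh5w-5\tanh3w+10\tanh w\;=\;256w^5+O(w^7).
\end{align*}
Hence $\E(YZ)=\hat y^2(\tanh w)^8\,\E\chi(x^*)$. By Lemma~\ref{lem:inputs}(3),
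for a small fixed $w$ this lies in $[c_w,w]$, where $c_w>0$ does not depend on
$t$ or $B$.

For $0\le\tau\le w$,
\[
\frac{\partial}{\partial\tau}\E(YZ)
=\Cov\Big(YZ,\sum_{a_Ia'_{I'}=-1}y_az_{a'}\Big).
\]
The terms of the Hamiltonian that involve $y$ or $z$ have total magnitude
$O(w)$. The law of these $32$ spins is therefore within $O(w)$ of the uniform
law, under which the covariance equals $-128$. For small $w$ the derivative lies
in $[-129,-127]$. Consequently $\E(YZ)$ has a unique zero $\tau(t)$ in $[0,w]$.
This zero is at least $c_w/129$ and is continuous in $t$.

The function $t\mapsto F(t,\rho(t,\tau(t)))$ is continuous. By
Lemmas~\ref{lem:cell}(1) and~\ref{lem:inputs}(3), it is positive at $0$ and
negative at $t_1$. So it has a zero. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Given $a\in\mathbb R^p$, properly color the graph with $d+1$ colors. Choose
a color class that carries at least a fraction $1/(d+1)$ of $\|a\|_2^2$. Given
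the other spins, the spins of this class are independent, each with variance at
least $\sech^2(d\lambda)$. The stated lower bound on $\Var(a^Tx)$ follows.

(b) Let $\delta_1,\dots,\delta_p$ be the eigenvalues of
$\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}$. The bound is trivial unless
$\sum_i\delta_i^2\le1/4$. In that case the Kullback--Leibler divergence is
$\frac m2\sum_i(\delta_i-\log(1+\delta_i))\le\frac m2\sum_i\delta_i^2$, and
Pinsker's inequality applies. \qed

\section{Discussion}\label{sec:discuss}

A Gaussian combination of the records estimates each correlation about as well
as one record does. In the linear model this is enough to select variables. In
the Ising model it is not, although the correlations are sufficient statistics:
$\Theta(\log p)$ records do the work of $\Theta(p)$ combinations.

Several limits of the results suggest further questions. We have not optimized
the degree $36$ or the range $[\alpha_0,\lambda_0]$, and the example uses weights
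of both signs. It would be interesting to know what happens for degree three,
and for ferromagnets. Theorem~\ref{thm:lower} gives the rate $p$ only when $n$
is at least of order $p^3$, and the exponent $1/6$ in Theorem~\ref{thm:public}
is unlikely to be sharp. We do not claim that the estimator \eqref{eq:est} can
be computed efficiently.

The example also uses long-range order. Its covariance has an eigenvalue of
order $p$, and we verify incoherence only at the node to be regressed. So it
lies in the class treated by \citet{WSD}, but it violates the bounded-eigenvalue
assumption of \citet{RWL}. Placing it on $q\le p$ spins, with the others
isolated, gives models with largest eigenvalue at most $q$. By the proof of
Theorem~\ref{thm:lower}, these need $\Omega(q)$ projections when $n\ge p^3$. Any
guarantee for compressed logistic regression in terms of that eigenvalue must
therefore grow at least linearly with it. Whether a bounded eigenvalue alone
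restores the rate $\log p$ remains open.

\end{document}
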